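# A Short Proof of the Identifiability of Quaternion ICA From Second-Order Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the identifiability theorem of Vía, Palomar, Vielva, and Santamaría for quaternion independent component analysis (ICA). The model is a noiseless, full-column rank mixture of independent zero-mean sources with finite nonzero variances. The theorem states that the second-order statistics (SOS) determine the model up to permutations, quaternion scale factors, and an unavoidable mixture of sources with rotationally equivalent properness profiles. First, we show that one multiplication by a pseudoinverse reduces the equality of SOS to a relation between individual matrix entries. Second, we read the theorem from this relation: each nonzero entry of the residual mixture is itself a rotation between two profiles. The same relation shows that, after scaling, the residual mixtures within each class of equivalent sources form a real orthogonal, complex unitary, or quaternion unitary group.**

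***Index Terms*—Blind source separation, identifiability, independent component analysis (ICA), joint diagonalization, properness profile, quaternions, second-order statistics.**

## I. Introduction

Quaternions provide a compact description of three- and four-dimensional signals, with applications to color images [1], adaptive filtering [2], and space–time coding [3]. The second-order statistics (SOS) of a quaternion random vector consist of a covariance matrix and three complementary covariance matrices [4]. The latter carry information that can separate even Gaussian sources.

The extent of this information was determined by Vía, Palomar, Vielva, and Santamaría [5, Theorem 1]. They associated three quaternions, called the *properness profile*, with each source. For noiseless full-column rank mixtures of independent sources, they proved that the SOS identify the model up to permutations, scale factors, and mixtures of sources whose profiles differ by a rotation. The goal of this paper is a simpler, self-contained proof of that theorem, including the fact that the residual mixtures cannot be removed.

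### A. Main Contributions of the Paper

After the preliminaries in Section II, the proof is given in Section III. If two models $\mathbf{A}\mathbf{s}$ and $\mathbf{B}\mathbf{t}$ with unit-variance sources have the same SOS, one multiplication gives both $\mathbf{B}=\mathbf{A}\mathbf{Q}$ and

$$\boldsymbol{\psi}_{s_k}\,q_{k,l}=q_{k,l}\,\boldsymbol{\psi}_{t_l},$$

where $\boldsymbol{\psi}$ denotes the profile. Whenever $q_{k,l}\neq0$, this is the definition of rotational equivalence. A sum of squared entries then supplies the permutation.

The argument does not normalize or partition $\mathbf{Q}$, invert any of its submatrices, or change the quaternion basis. It uses no spectral theorem or determinant. As a by-product, it gives the exact group of residual mixtures (Corollary 1), which is illustrated in Section IV.

### B. Relationship With Previous Works

The theorem and the notion of properness profile are due to [5]. Its Appendix A contains the only proof that we know of. (Part of [5] was presented in [6], which we have not examined.) We retain two ideas from that proof: multiplying each complementary covariance matrix by its imaginary unit, and using real orthogonal matrices for the converse. What we replace is its central elimination argument [5, (86)–(94)]. Remark 1 gives the comparison.

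The principle behind the replacement is classical. A matrix that intertwines two diagonal matrices can connect only matching diagonal entries, which is the simplest case of Schur's lemma. This principle underlies the uniqueness of joint diagonalization in second-order source separation [7], and related uniqueness questions for real and complex blocks are studied in [8] and [9]. Our contribution is to apply it entry by entry over the quaternions, where the entries match up to a rotation.

Finally, the complex counterpart of the theorem is due to Eriksson and Koivunen [10]. Exact and approximate diagonalizing transforms for quaternion covariance matrices are constructed in [11], and real and complex ICA ambiguities are treated as stabilizer groups in [12]. None of the cited results is needed in our proofs.

### C. Notation

Matrices and column vectors are written in bold uppercase and bold lowercase, and $\mathbb{H}$ denotes the quaternions. The superscripts $*$, $\mathrm{T}$, and $\mathrm{H}$ stand for conjugate, transpose, and conjugate transpose. A quaternion multiplies a vector or matrix entrywise, on the side on which it is written. The identity matrix is $\mathbf{I}$, and $E$ is the expectation. All random variables have zero mean and finite variance.

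## II. Preliminaries

### A. Quaternion Algebra

We fix a basis $\mathcal{B}=\{1,\eta,\eta',\eta''\}$ of $\mathbb{H}$ with $\eta^2=\eta'^2=\eta''^2=\eta\eta'\eta''=-1$. Every $a\neq0$ has the inverse $a^{-1}=a^*/|a|^2$ and defines the *rotation* $x^{(a)}=axa^{-1}$. Quaternion matrices satisfy $(\mathbf{X}\mathbf{Y})^{\mathrm{H}}=\mathbf{Y}^{\mathrm{H}}\mathbf{X}^{\mathrm{H}}$.

A matrix $\mathbf{A}$ has *full-column rank* if $\mathbf{A}\mathbf{v}=\mathbf{0}$ implies $\mathbf{v}=\mathbf{0}$. In that case $\mathbf{A}^{\mathrm{H}}\mathbf{A}$ is injective, hence invertible, and the pseudoinverse $\mathbf{A}^{+}=(\mathbf{A}^{\mathrm{H}}\mathbf{A})^{-1}\mathbf{A}^{\mathrm{H}}$ satisfies $\mathbf{A}^{+}\mathbf{A}=\mathbf{I}$. Thus, $\mathbf{A}$ can be cancelled on the left of an equation, and $\mathbf{A}^{\mathrm{H}}$ on the right.

### B. Second-Order Statistics

The SOS of a quaternion random vector $\mathbf{x}$ are the four matrices $E\,\mathbf{x}(\mathbf{x}^{(\nu)})^{\mathrm{H}}$, $\nu\in\mathcal{B}$. The covariance matrix corresponds to $\nu=1$, and the other three are the complementary covariance matrices. Since $(\mathbf{x}^{(\nu)})^{\mathrm{H}}=\nu\mathbf{x}^{\mathrm{H}}\nu^*$, multiplying each one on the right by its $\nu$ gives the equivalent data

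$$\mathbf{M}_{\mathbf{x}}(\nu)=E\,\mathbf{x}\nu\mathbf{x}^{\mathrm{H}},\qquad\nu\in\mathcal{B}.\tag{1}$$

For any deterministic matrix $\mathbf{A}$, associativity gives

$$\mathbf{M}_{\mathbf{A}\mathbf{s}}(\nu)=\mathbf{A}\,\mathbf{M}_{\mathbf{s}}(\nu)\,\mathbf{A}^{\mathrm{H}}.\tag{2}$$

*Definition 1 (Properness Profile [5]):* A quaternion random variable $s$ with nonzero variance has the profile

$$\boldsymbol{\psi}_s=\frac{1}{E|s|^2}\left[\,Es\eta s^*,\;Es\eta's^*,\;Es\eta''s^*\,\right]^{\mathrm{T}}.\tag{3}$$

*Definition 2 (Rotational Equivalence [5]):* Two profiles are rotationally equivalent, written $\boldsymbol{\psi}\sim\boldsymbol{\psi}'$, if $\boldsymbol{\psi}=a\boldsymbol{\psi}'a^{-1}$ for some quaternion $a\neq0$.

This is an equivalence relation, and $a$ can be taken with unit norm. Substituting $as$ for $s$ in (3) gives

$$\boldsymbol{\psi}_{as}=a\,\boldsymbol{\psi}_s\,a^{-1},\qquad a\neq0.\tag{4}$$

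## III. ICA Problem and Identifiability Conditions

### A. Problem Formulation

An *ICA model* $(\mathbf{A},\mathbf{s})$ consists of a full-column rank matrix $\mathbf{A}\in\mathbb{H}^{n\times m}$ and a vector $\mathbf{s}$ of $m$ independent zero-mean sources with finite nonzero variances. Its observations are $\mathbf{x}=\mathbf{A}\mathbf{s}$, and its SOS are those of $\mathbf{x}$.

Two operations leave $\mathbf{x}$ unchanged:

- *permuting* the sources together with the columns of $\mathbf{A}$;
- *scaling* $s_k$ to $as_k$, with $a\neq0$, while multiplying the $k$th column of $\mathbf{A}$ on the right by $a^{-1}$.

These are the *trivial ambiguities*. Real scale factors do not affect the profiles, so we assume from now on that all sources have unit variance.

By independence, $Es_k\nu s_l^*=(Es_k)\nu(Es_l)^*=0$ for $k\neq l$. Hence,

$$\boldsymbol{\Psi}_\nu:=\mathbf{M}_{\mathbf{s}}(\nu)$$

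is diagonal and $\boldsymbol{\Psi}_1=\mathbf{I}$. The $k$th diagonal entries of $\boldsymbol{\Psi}_\eta,\boldsymbol{\Psi}_{\eta'},\boldsymbol{\Psi}_{\eta''}$ form the profile $\boldsymbol{\psi}_{s_k}$.

Let $(\mathbf{B},\mathbf{t})$ be a second model, with $p$ sources and $\boldsymbol{\Phi}_\nu:=\mathbf{M}_{\mathbf{t}}(\nu)$. By (2), the two models have the same SOS if and only if

$$\mathbf{A}\boldsymbol{\Psi}_\nu\mathbf{A}^{\mathrm{H}}=\mathbf{B}\boldsymbol{\Phi}_\nu\mathbf{B}^{\mathrm{H}},\qquad\nu\in\mathcal{B}.\tag{5}$$

### B. Identifiability Conditions

We group the sources into *classes* of rotationally equivalent profiles. An $m\times m$ matrix *mixes only within classes* if its $(k,l)$ entry vanishes whenever $\boldsymbol{\psi}_{s_k}\not\sim\boldsymbol{\psi}_{s_l}$.

*Theorem 1 (ICA Identifiability [5]):* Let $(\mathbf{A},\mathbf{s})$ be an ICA model with $m$ unit-variance sources.

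1. Every model $(\mathbf{B},\mathbf{t})$ with unit-variance sources and the same SOS also has $m$ sources. After a permutation of these, $\boldsymbol{\psi}_{t_k}\sim\boldsymbol{\psi}_{s_k}$ for all $k$, and
$$\mathbf{B}=\mathbf{A}\mathbf{Q},\qquad\mathbf{B}^{+}\mathbf{x}=\mathbf{Q}^{\mathrm{H}}\mathbf{s},$$
where $\mathbf{Q}$ is unitary and mixes only within classes.
2. The sources $\mathbf{s}$ can be scaled by unit quaternions so that the profile is constant on each class. After this scaling, $(\mathbf{A}\mathbf{G},\mathbf{s})$ has the same SOS as $(\mathbf{A},\mathbf{s})$ for every real orthogonal $\mathbf{G}$ that mixes only within classes.

In particular, the SOS determine the mixing matrix and the sources up to the trivial ambiguities if and only if no two sources have rotationally equivalent profiles.

*Proof:* For part 1, put $\mathbf{Q}=(\mathbf{B}^{+}\mathbf{A})^{\mathrm{H}}$, so that $\mathbf{B}^{+}\mathbf{x}=\mathbf{Q}^{\mathrm{H}}\mathbf{s}$. Multiplying (5) on the right by $(\mathbf{B}^{+})^{\mathrm{H}}$ gives

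$$\mathbf{A}\boldsymbol{\Psi}_\nu\mathbf{Q}=\mathbf{B}\boldsymbol{\Phi}_\nu.$$

For $\nu=1$, this says $\mathbf{B}=\mathbf{A}\mathbf{Q}$. Substituting and cancelling $\mathbf{A}$ leaves $\boldsymbol{\Psi}_\nu\mathbf{Q}=\mathbf{Q}\boldsymbol{\Phi}_\nu$. Since $\boldsymbol{\Psi}_\nu$ and $\boldsymbol{\Phi}_\nu$ are diagonal, the $(k,l)$ entries for $\nu=\eta,\eta',\eta''$ read

$$\boldsymbol{\psi}_{s_k}\,q_{k,l}=q_{k,l}\,\boldsymbol{\psi}_{t_l}.\tag{6}$$

Therefore, $q_{k,l}\neq0$ implies $\boldsymbol{\psi}_{s_k}\sim\boldsymbol{\psi}_{t_l}$.

It remains to count the sources. We have $\mathbf{Q}^{\mathrm{H}}\mathbf{Q}=\mathbf{B}^{+}\mathbf{A}\mathbf{Q}=\mathbf{B}^{+}\mathbf{B}=\mathbf{I}$. Also, $\mathbf{A}\mathbf{A}^{\mathrm{H}}=\mathbf{B}\mathbf{B}^{\mathrm{H}}=\mathbf{A}\mathbf{Q}\mathbf{Q}^{\mathrm{H}}\mathbf{A}^{\mathrm{H}}$ gives $\mathbf{Q}\mathbf{Q}^{\mathrm{H}}=\mathbf{I}$. Fix any profile, and let $\mathcal{K}$ and $\mathcal{L}$ index the entries of $\mathbf{s}$ and $\mathbf{t}$ with profiles equivalent to it. The rows in $\mathcal{K}$ and the columns in $\mathcal{L}$ have unit norm and, by (6), vanish outside $\mathcal{K}\times\mathcal{L}$. Hence,

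$$|\mathcal{K}|=\sum_{k\in\mathcal{K},\,l\in\mathcal{L}}|q_{k,l}|^2=|\mathcal{L}|.\tag{7}$$

Thus $p=m$, and we can reorder $\mathbf{t}$ so that $\boldsymbol{\psi}_{t_k}\sim\boldsymbol{\psi}_{s_k}$ for all $k$. By (6), $\mathbf{Q}$ then mixes only within classes.

For part 2, the scaling exists by (4). Each $\boldsymbol{\Psi}_\nu$ then has a constant diagonal on each class, so it commutes with the real matrix $\mathbf{G}$. Consequently, $(\mathbf{A}\mathbf{G})\boldsymbol{\Psi}_\nu(\mathbf{A}\mathbf{G})^{\mathrm{H}}=\mathbf{A}\boldsymbol{\Psi}_\nu\mathbf{A}^{\mathrm{H}}$.

Finally, if every class has one source, then $\mathbf{Q}$ in part 1 is diagonal, which is a scaling. Otherwise, let $\mathbf{G}$ rotate two coordinates of one class by $\pi/4$. Since $\mathbf{A}$ has full-column rank, $\mathbf{A}\mathbf{G}$ is not a scaled permutation of the columns of $\mathbf{A}$. ■

Equation (6) also determines which mixtures occur within a class. The following refinement is not needed for Theorem 1.

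*Corollary 1 (Residual Mixtures):* Scale the sources so that the profile is constant on each class. Up to trivial ambiguities, the mixing matrices of the models with the same SOS are exactly the matrices $\mathbf{A}\mathbf{Q}$ in which $\mathbf{Q}$ mixes only within classes and, on each class with profile $\boldsymbol{\psi}$, is a unitary matrix with entries in

- $\mathbb{H}$, if $\boldsymbol{\psi}=\mathbf{0}$;
- $\mathbb{R}+\mathbb{R}\mu\cong\mathbb{C}$, if the entries of $\boldsymbol{\psi}$ span a real line $\mathbb{R}\mu$;
- $\mathbb{R}$, otherwise.

*Proof:* See the Appendix. ■

*Remark 1:* The proof in [5] arrives at $\mathbf{Q}^{\mathrm{H}}\boldsymbol{\Psi}_\nu\mathbf{Q}=\boldsymbol{\Phi}_\nu$ and works with the vanishing off-diagonal entries, which are sums of terms quadratic in $\mathbf{Q}$. To isolate one term, it proceeds as follows:

- it permutes and scales $\mathbf{Q}$ to have a positive diagonal, which requires a matching argument that is left implicit;
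- it splits off the first row and column, and derives three block identities from unitarity;
- it moves quaternion factors past each other by means of rotations;
- it proves that the remaining submatrix is invertible, cancels it, and repeats for the other columns.

In the linear form $\boldsymbol{\Psi}_\nu\mathbf{Q}=\mathbf{Q}\boldsymbol{\Phi}_\nu$, each entry already has a single term on each side. All four steps are therefore replaced by (6) and (7).

*Remark 2:* Part 1 uses only (5), the column ranks, the diagonal form of $\boldsymbol{\Psi}_\nu$ and $\boldsymbol{\Phi}_\nu$, and $\boldsymbol{\Psi}_1=\mathbf{I}$, $\boldsymbol{\Phi}_1=\mathbf{I}$. It therefore covers every solution of the joint diagonalization problem [5, (31)–(34)], even if the separated signals are not independent. No Gaussianity or nonsingularity of the complementary covariance matrices is assumed.

*Remark 3:* In part 2, the observations can also be written as $\mathbf{x}=(\mathbf{A}\mathbf{G})(\mathbf{G}^{\mathrm{T}}\mathbf{s})$, and $\mathbf{G}^{\mathrm{T}}\mathbf{s}$ has the same SOS as $\mathbf{s}$. The SOS determine all real second moments, because the identity $4\Re(y)=\sum_{\nu\in\mathcal{B}}\nu y\nu^*$ gives

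$$4E\left[s_k\,\Re(s_l^*b)\right]=\sum_{\nu\in\mathcal{B}}(Es_k\nu s_l^*)\,b\,\nu^*,\qquad b\in\mathbb{H}.$$

Hence, for Gaussian sources, $\mathbf{G}^{\mathrm{T}}\mathbf{s}$ has the same distribution as $\mathbf{s}$, and no statistic of any order removes the ambiguity.

## IV. Examples

### A. Complex Sources

Let $s$ be a unit-variance source in the plane $\{1,\eta\}$, and put $c=Es^2$. Since $\eta's^*=s\eta'$ and $\eta''s^*=s\eta''$, its profile is $[\eta,c\eta',c\eta'']^{\mathrm{T}}$. Every rotation preserves $|c|$, and rotation by a unit $a$ in this plane replaces $c$ with $a^2c$. The classes therefore consist of the sources with equal circularity coefficient $|c|$, in agreement with [10] and [5, Corollary 1]. By our Corollary 1, the residual mixture after scaling is complex unitary when $c=0$ and real orthogonal when $c\neq0$.

### B. Three Quaternion Sources

The simulations in [5, Section V-A] use the profiles

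$$\boldsymbol{\psi}_{s_1}=[0.1\eta'',0.5\eta,0.1\eta']^{\mathrm{T}},\qquad\boldsymbol{\psi}_{s_2}=[0.1\eta'',0.1\eta,0.5\eta']^{\mathrm{T}},$$

and $\boldsymbol{\psi}_{s_3}=(1-\alpha)\boldsymbol{\psi}_{s_1}+\alpha\boldsymbol{\psi}_{s_2}$, with $0\le\alpha\le1$. Rotations preserve the norm of each entry, and the second entries have norms $0.5$, $0.1$, and $0.5-0.4\alpha$. The model is thus identifiable up to trivial ambiguities for $0<\alpha<1$. At each endpoint, two sources share a profile whose entries are linearly independent over $\mathbb{R}$. Up to trivial ambiguities, the residual mixtures of that pair are exactly the real orthogonal $2\times2$ matrices.

## V. Conclusion

We have proved both directions of the identifiability theorem of [5] for noiseless full-column rank quaternion mixtures, using only elementary matrix algebra. The proof rests on the entrywise relation (6). It shows that an entry of the residual mixture either vanishes or rotates one properness profile into another, and it also identifies the mixtures that remain within each class.

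## Appendix
## Proof of Corollary 1

Let $(\mathbf{B},\mathbf{t})$ have the same SOS as $(\mathbf{A},\mathbf{s})$. By Theorem 1 and (4), we can permute and scale $\mathbf{t}$ so that $\boldsymbol{\psi}_{t_k}=\boldsymbol{\psi}_{s_k}$ for all $k$. Applied to this model, the proof of Theorem 1 gives $\mathbf{B}=\mathbf{A}\mathbf{Q}$, with $\mathbf{Q}$ unitary and mixing only within classes. On a class with profile $\boldsymbol{\psi}$, (6) says that $q_{k,l}$ commutes with the three entries of $\boldsymbol{\psi}$.

Conversely, any unitary $\mathbf{Q}$ with these properties commutes with every $\boldsymbol{\Psi}_\nu$. Hence, $(\mathbf{A}\mathbf{Q},\mathbf{s})$ has the same SOS as $(\mathbf{A},\mathbf{s})$.

It remains to find the quaternions that commute with $\boldsymbol{\psi}$. Its entries are purely imaginary, since $(s\nu s^*)^*=-s\nu s^*$ for $\nu\in\{\eta,\eta',\eta''\}$. For a purely imaginary $v$, we have $qv-vq=2\,\Im(q)\times v$, where $\Im(q)$ is the imaginary part of $q$ and $\times$ is the vector product. Thus, $q$ commutes with $\boldsymbol{\psi}$ exactly when $\Im(q)$ is a real multiple of every nonzero entry of $\boldsymbol{\psi}$. This gives $\mathbb{H}$, $\mathbb{R}+\mathbb{R}\mu$, or $\mathbb{R}$, according to whether the entries span a real space of dimension zero, one, or at least two. ■
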